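\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\T}{\mathcal T}
\newcommand{\CC}{\mathcal C}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}

\title[An elementary bound for deep divergences]{An elementary proof of the sequence length bound for a deep phylogenetic divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lineages that separated in quick succession long ago leave little evidence of their branching order in present-day sequences. Fischer and Steel quantified this for a four-taxon tree whose terminal edges are $p$ times as long as its interior edge: under the symmetric two-state model, every accurate reconstruction method needs order $p^2$ sites, whatever the substitution rate. We give a short, self-contained proof of their theorem, with a slightly better constant. It uses Bernoulli's inequality, the second moment of a difference of parsimony scores, and the concavity of the probability that two taxa differ as a function of their distance. The same quantities give the matching upper bound for maximum parsimony. Finally, we observe that the lower bound persists under any distribution of rates across sites.
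\end{abstract}

\maketitle

\section{Introduction}

An alignment of genetic sequences reveals an edge of the underlying tree through the substitutions that occurred on that edge. If the edge is short there are few of these, and if the edges around it are long, other substitutions can both erase and imitate them. Ancient rapid radiations combine the two difficulties. Choosing a faster or a slower gene eases one and worsens the other, so it is natural to ask how many sites are needed at the best possible rate.

The choice of rate has been studied by simulation \cite{yang} and analytically (e.g.\ \cite{leu, townsend}). Fischer and Steel \cite{fs} obtained a bound that covers all rates and all methods. They considered a four-taxon tree whose terminal edges are $p$ times as long as the interior edge, under the symmetric two-state model. Their main result (\cite{fs}, Theorem 3.1) is that an error probability of at most $\epsilon$ requires at least $\frac12(1-\frac32\epsilon)^2p^2$ sites. They also showed that maximum parsimony attains the order $p^2$.

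Their proof of the lower bound, the only one we know of, has four ingredients. A theorem of Steel and Sz\'ekely \cite{ss} bounds the sample size in terms of Hellinger distance. The Hadamard representation supplies the site pattern probabilities. A second-order estimate for the square root then bounds the Hellinger distance, and a calculus lemma maximises the resulting expression over the branch length. Later lower bounds for other arrangements of long and short edges \cite{martyn} also go through Hellinger distance and \cite{ss}.

In this paper we prove the theorem without any of these ingredients, and without introducing another distance between distributions in their place. We work directly with the difference $Y$ between the parsimony scores of two trees. Bernoulli's inequality shows that the ability of \emph{any} method to separate the two trees is at most a multiple of $\EE|Y|$. The moments of $Y$ depend only on the probabilities that pairs of taxa differ, and concavity then eliminates the branch length in one step. The upper bound comes from the same moments.

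Several of the ideas are borrowed. Comparing two hypotheses is the standard route to a statistical lower bound (see \cite{tsy}, Chapter 2). Writing a likelihood ratio as a power of a difference of counts, and controlling that difference by its second moment, is a familiar device for biased coins (see e.g.\ \cite{dgl}, Chapter 14). The symmetry between the trees, the inequality in Lemma~\ref{onesite} and the statistic $Y$ all occur in \cite{fs}, where $Y$ serves only for the upper bound. Our contribution is the derivation of that inequality from concavity, and the use of $Y$ for the lower bound.

\section{Preliminaries}

Let $\T_1=12|34$, $\T_2=13|24$ and $\T_3=14|23$ be the three binary trees on four taxa. Each has length $x>0$ on its interior edge and length $px$ on its four terminal edges, where $p>1$.

In the \emph{symmetric two-state model}, one vertex receives a uniformly random state from $\{\alpha,\beta\}$. Independently, each edge carries a Poisson number of substitutions, with mean equal to its length, and each substitution switches the state. We write $\chi_j$ for the resulting state of taxon $j$, and call $\chi_1\chi_2\chi_3\chi_4$ the \emph{site pattern}. Two taxa differ precisely when the path between them carries an odd number of substitutions. For a path of length $t$ this has probability
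$$g(t)=\tfrac12(1-e^{-2t}).$$
The function $g$ is strictly increasing and concave, with $g(0)=0$.

Interchanging $\alpha$ and $\beta$ does not alter the probability of a pattern. We say that a site has \emph{type} $1$, $2$ or $3$ if, up to this interchange, its pattern is $\alpha\alpha\beta\beta$, $\alpha\beta\alpha\beta$ or $\alpha\beta\beta\alpha$ respectively. By symmetry there are numbers $a$ and $b$ such that a site generated on $\T_i$ has type $i$ with probability $b$, and has each of the other two types with probability $a$. Put $\delta=b-a$. In every remaining pattern, either all taxa agree or one taxon stands alone. The probability of such a pattern does not depend on the tree, or on which taxon stands alone, because the symmetries of each tree act transitively on its leaves.

Now let $\CC$ be a sequence of $k$ i.i.d.\ sites, and let
$$Y=(\text{number of sites of type 1})-(\text{number of sites of type 2}).$$
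We write $\PP_i$ for probability under $\T_i$, and $\EE$ for expectation under $\T_1$. Under $\T_1$, the variable $Y$ is a sum of $k$ independent terms, each equal to $1$ with probability $b$, to $-1$ with probability $a$, and to $0$ otherwise. Hence
\begin{equation}
\label{moments}
\EE[Y]=k\delta, \qquad \EE[Y^2]=k(a+b)+k(k-1)\delta^2.
\end{equation}

\section{The lower bound}
\label{lower}

We prove Theorem 3.1 of \cite{fs} with the constant $\frac12$ improved to $\frac45$.

\begin{theorem}
\label{main}
Let $x>0$ and $0\le\epsilon\le\frac23$. Suppose that a method, given $k$ i.i.d.\ sites from the symmetric two-state model on any one of $\T_1,\T_2,\T_3$, returns that tree with probability at least $1-\epsilon$. Then
$$k\ \ge\ \tfrac45\left(1-\tfrac32\epsilon\right)^2p^2.$$
\end{theorem}

The method may be randomised, and may know $x$ and $p$. The condition $\epsilon\le\frac23$ is implicit in \cite{fs}, since for larger $\epsilon$ a random guess succeeds with no data at all. The proof needs one fact about a single site.

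\begin{lemma}
\label{onesite}
We have $0<a<b$ and $\delta^2\le a/(2p^2)$.
\end{lemma}

\begin{proof}
A site has type 2 or 3 exactly when $\chi_1\ne\chi_2$ and $\chi_3\ne\chi_4$. On $\T_1$ these two events concern disjoint paths of length $2px$, so
\begin{equation}
\label{noise}
2a=g(2px)^2.
\end{equation}
Next, $\chi_1=\chi_2\ne\chi_3$ means that the site has type 1 or that taxon 3 stands alone, while $\chi_1=\chi_3\ne\chi_2$ means that it has type 2 or that taxon 2 stands alone. Subtracting the probabilities of these events gives
\begin{equation}
\label{signal}
\delta=\PP_1(\chi_1\ne\chi_3)-\PP_1(\chi_1\ne\chi_2)=g(2px+x)-g(2px).
\end{equation}
In particular $a$ and $\delta$ are positive. By concavity, the average slope of $g$ on $[2px,2px+x]$ is at most its average slope on $[0,2px]$. Thus $\delta\le g(2px)/(2p)=\sqrt{2a}/(2p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Under $\T_1$, one of the two wrong trees, say $\T_2$, is returned with probability at most $\epsilon/2$. Let $m(\CC)\in[0,1]$ be the probability that the method does not return $\T_2$ on input $\CC$. The mean of $m$ is at least $1-\epsilon/2$ under $\T_1$, and at most $\epsilon$ under $\T_2$.

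Passing from $\T_1$ to $\T_2$ multiplies the probability of a pattern by $a/b$ if it has type 1, by $b/a$ if it has type 2, and by $1$ otherwise. Therefore
\begin{equation}
\label{ratio}
\PP_2(\CC)=(a/b)^Y\,\PP_1(\CC).
\end{equation}
Moreover, $1-(a/b)^Y\le\frac{\delta}{b}|Y|$. For $Y>0$ this is Bernoulli's inequality $(1-\frac{\delta}{b})^Y\ge1-\frac{\delta}{b}Y$, and for $Y\le0$ the left side is not positive. It follows that
$$1-\tfrac32\epsilon\ \le\ \sum_{\CC}\big(\PP_1(\CC)-\PP_2(\CC)\big)m(\CC)\ =\ \EE\Big[\big(1-(a/b)^Y\big)m\Big]\ \le\ \frac{\delta}{b}\,\EE|Y|.$$
By (\ref{moments}) we have $(\EE|Y|)^2\le\EE[Y^2]\le 2kb+k^2\delta^2$, and by Lemma~\ref{onesite} we have $\delta^2/b\le1/(2p^2)$. So squaring gives
$$\left(1-\tfrac32\epsilon\right)^2\ \le\ \frac{2k\delta^2}{b}+\Big(\frac{k\delta^2}{b}\Big)^2\ \le\ \frac{k}{p^2}\Big(1+\frac{k}{4p^2}\Big).$$
If $k\le p^2$, the last factor is at most $\frac54$ and the theorem follows. If $k>p^2$, there is nothing to prove.
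\end{proof}

\section{An upper bound: maximum parsimony}

Theorem~\ref{main} is now proved. For completeness, we show that (\ref{noise}) and (\ref{signal}) also yield its companion, Theorem 4.1 of \cite{fs}, with $4$ in place of the asymptotic constant $4e^2$. The argument is the normal approximation used in \cite{fs}, applied at a smaller value of $x$.

Maximum parsimony (MP) chooses the tree that explains the data with the fewest substitutions. A site of type $i$ costs one substitution on $\T_i$ and two on each other tree, and the remaining sites cost the same on all three trees. So MP strictly prefers $\T_1$ to $\T_2$ exactly when $Y>0$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}
\label{upper}
Fix $0<\epsilon<1$ and $c>4$, and define $z>0$ by $\Phi(-z)=\epsilon/2$. If $p$ is sufficiently large, $x=p^{-3/2}$ and $k\ge cz^2p^2$, then the generating tree is the unique MP tree with probability at least $1-\epsilon$.
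\end{theorem}

We use the Berry--Esseen theorem (\cite{feller}, Section XVI.5): for $k$ i.i.d.\ variables with variance $\sigma^2>0$ and third absolute central moment $\rho$, the distribution function of the standardised sum is everywhere within $3\rho/(\sigma^3\sqrt k)$ of $\Phi$.

\begin{proof}[Proof of Theorem~\ref{upper}]
By symmetry and the union bound, it suffices to show that $\PP_1(Y\le0)\le\epsilon/2$. The summands of $Y$ have mean $\delta$, variance $\sigma^2=2a+\delta-\delta^2$, and $\rho\le2\sigma^2$. Let $p\to\infty$. Since $px\to0$ and $g'(t)\to1$ as $t\to0$, Eqns.~(\ref{noise}) and (\ref{signal}) give $2a\sim4/p$ and $\delta\sim p^{-3/2}$. Hence $p\delta/\sigma\to\frac12$ and $p\sigma\to\infty$. For every $k\ge cz^2p^2$,
$$\PP_1(Y\le0)\ \le\ \Phi\Big(-\frac{\delta\sqrt k}{\sigma}\Big)+\frac{6}{\sigma\sqrt k}\ \le\ \Phi\Big(-z\sqrt c\,\frac{p\delta}{\sigma}\Big)+\frac{6}{z\sqrt c\,p\sigma}.$$
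The right side tends to $\Phi(-z\sqrt c/2)$, which is less than $\epsilon/2$.
\end{proof}

\subsection{Remarks}
\begin{itemize}
\item If only the order $p^2$ is wanted, Chebyshev's inequality can replace the normal approximation. It gives $\PP_1(Y\le0)\le\sigma^2/(k\delta^2)$, and $\sigma^2/\delta^2\sim4p^2$ for the above choice of $x$.

\item Eqn.~(\ref{ratio}) explains why one statistic governs both bounds. With the branch lengths held at $x$ and $px$, likelihood and parsimony rank the three trees in the same order.

\item In \cite{fs} the interior edge has length about $1/(4p)$, whereas we let $px$ tend to zero. The benefit of slow rates in this model was shown by Steel and Leuenberger (\cite{leu}, Theorem 1(i)) for the Kullback--Leibler separation between the star tree and a resolved tree.
\end{itemize}

\section{A lower bound for more general models}

The inequality in Lemma~\ref{onesite} is preserved by averaging, so the argument is not limited to sites that share one rate.

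\begin{proposition}
Suppose that at each site all branch lengths are multiplied by an unobserved rate $r\ge0$. If the rates are drawn i.i.d.\ from a distribution $\nu$ that is not concentrated at $0$, then the bound of Theorem~\ref{main} still holds.
\end{proposition}

\begin{proof}
The sites remain i.i.d.\ and the symmetries of Section 2 are unaffected. Let $a_r$ and $\delta_r$ be the values of $a$ and $\delta$ at rate $r$, so that $a_0=\delta_0=0$. Then $a=\int a_r\,d\nu$ and $\delta=\int\delta_r\,d\nu$ are positive, and Lemma~\ref{onesite} at each positive rate gives
$$\delta^2\le\int\delta_r^2\,d\nu\le\frac{1}{2p^2}\int a_r\,d\nu=\frac{a}{2p^2}.$$
The proof of Theorem~\ref{main} uses nothing else about the model.
\end{proof}

\section{Concluding remarks}

The proof shows where the exponent $2$ comes from. Let $w$ be the probability that two sister taxa differ. A misleading site needs a difference within both sister pairs, so it has probability $w^2$, and such sites produce fluctuations of order $w\sqrt k$ in the parsimony scores. By concavity, the expected lead of the true tree is at most $kw/(2p)$. Changing the substitution rate changes $w$, but $w$ cancels when these two quantities are compared, and the lead cannot dominate until $\sqrt k$ is of order $p$.

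The argument does rely on the symmetry of the tree and of the two-state model, which makes the likelihood ratio a function of a single difference of counts. We have not treated general Markov processes, for which bounds in terms of absolute branch lengths are given in \cite{fs, martyn}. It would be interesting to know whether an equally direct argument applies to them.

\end{document}
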